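# The Robust Bilevel Selection Problem with Interval Uncertainty: Six Cost Values Are Easy, Seven Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Robust Bilevel Selection Problem, a leader selects some items, and a follower completes her selection to a prescribed size with the items that are cheapest for him. The leader knows only an uncertainty set for the follower's costs and minimizes her own worst-case cost of all selected items. Henke showed that the problem with interval uncertainty is solvable in polynomial time if no item is available to both players. She conjectured that it is NP-hard in general.

We prove this conjecture and determine how many different item costs the hardness requires. With interval uncertainty, the problem is strongly NP-hard even if all leader's costs lie in $\{0,1,\dots,6\}$. It is solvable in polynomial time whenever the leader's costs take at most six different values. Both results also hold for discrete uncorrelated uncertainty.

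For discrete uncertainty and nonnegative leader's costs, we show that the known approximation factor 2 is optimal unless P = NP, and that 2 is also the optimal factor for the maximization version. Finally, the problem with discrete uncertainty is W[1]-hard in the number of scenarios.

## 1 Introduction

A bilevel optimization problem involves two players with different objectives. The *leader* (she) commits to a decision, and the *follower* (he) reacts optimally for himself. If the leader does not know the follower's objective, she can take a robust approach and assume that an *adversary* picks it from a given *uncertainty set* after seeing her decision. We refer to [BLS23] for a survey of such models.

The price of this third player depends on the uncertainty set. Buchheim, Henke, and Hommelsheim [BHH21] showed that independent intervals for the follower's coefficients can make an NP-equivalent bilevel problem $\Sigma_2^p$-hard. In contrast, the bilevel continuous knapsack problem remains polynomial-time solvable under interval uncertainty [BH22].

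Henke [Hen25] studied the same question for the Robust Bilevel Selection Problem, in which the players only have to select a given number of items together. Without uncertainty, this problem is solvable in polynomial time. If the players' item sets are disjoint, this remains true under discrete, interval, and discrete uncorrelated uncertainty.

For overlapping item sets, she proved strong NP-hardness under discrete uncertainty and polynomial-time solvability for any fixed number of scenarios. Her article also contains a 2-approximation for nonnegative costs, which originates in work of Hartmann [Har21]. The complexity under interval uncertainty was left open, with the conjecture that this case is NP-hard [Hen25, Section 5.2.1]. To our knowledge, not even weak NP-hardness has been published since. The recent hardness results for two-stage robust selection in [GHW26] concern a different model, in which there is no follower with an objective of his own.

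In this article, we determine how far the results of [Hen25] for overlapping item sets can be improved.

- **Interval uncertainty.** The problem is strongly NP-hard for leader's costs in $\{0,\dots,6\}$ (Theorem 6), which proves the conjecture. It is solvable in polynomial time if the leader's costs take at most six values, whatever these values are (Theorem 3). This dichotomy is our main result.
- **Approximation.** For discrete uncertainty and nonnegative costs, no constant factor below 2 is achievable unless P = NP (Theorem 8). The maximization version has the same threshold (Theorems 8 and 9). Both questions were raised in [Hen25, Section 7].
- **Few scenarios.** For discrete uncertainty, the problem is W[1]-hard in the number of scenarios, even for costs in $\{0,1,2\}$ (Theorem 10).

The difficulty with interval uncertainty is that a reduction cannot prescribe individual scenarios. The instances we construct essentially offer only two nested families of linear constraints, and the coefficients of an item in both families are dictated by its cost. We use this coupling to build a graph with vertex potentials, in which a weighted sum of the constraints forces a binary choice on every edge.

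Several ingredients come from earlier work. We describe the adversary by thresholds as in [BH22; Hen25], where the idea is taken from [Woe03], and dualize a cardinality constraint in the manner of [BS03]. Our orientation gadgets are variants of the AND and OR vertices of Hearn and Demaine [HD05]. Our algorithm combines Gale's theorem on greedy bases [Gal68] with a monotone iteration in the spirit of [HN94]. Hardness with item sizes in $\{1,2,3\}$ is also known for unsplittable flow on paths [BSW14] and for caching [FS17]. In those problems, an item has the same size in all its constraints, and we do not use these results.

Section 2 states the problem, and Section 3 derives a formula for the adversary's optimal value. Section 4 proves the dichotomy for interval uncertainty. Discrete uncertainty is treated in Section 5, and Section 6 lists remaining questions.

## 2 Problem Definition

An instance consists of finite sets $\mathcal E_l$ and $\mathcal E_f$ of leader's and follower's items, a number $b\in\{0,\dots,|\mathcal E_l\cup\mathcal E_f|\}$, leader's costs $c\colon\mathcal E_l\cup\mathcal E_f\to\mathbb Q$, and an uncertainty set $\mathcal U\subseteq\mathbb R^{\mathcal E_f}$. The problem is

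$$\min_{X\subseteq\mathcal E_l}\ \max_{d\in\mathcal U}\ c(X\cup Y)\quad\text{s.t.}\quad Y\in\operatorname{argmin}\{d(Y') : Y'\subseteq\mathcal E_f\setminus X,\ |X\cup Y'|=b\}.\tag{RBSP}$$

A set $X$ is *feasible* if the follower can complete it, and we then write $f(X)$ for its worst-case cost. The follower selects greedily according to $d$. He breaks ties in favor of small $c$ in the *optimistic* setting and in favor of large $c$ in the *pessimistic* setting. All our results hold in both settings.

We consider three types of uncertainty sets:

- *discrete*: $\mathcal U$ is an explicit list of scenarios;
- *interval*: $\mathcal U=\prod_e[d^-(e),d^+(e)]$;
- *discrete uncorrelated*: $\mathcal U=\prod_e\mathcal U_e$ for finite sets $\mathcal U_e$.

Following [Hen25, Section 2.2.1], we assume $\mathcal E_l\subseteq\mathcal E_f$. To achieve this, add the missing items to $\mathcal E_f$ with a fixed follower's cost exceeding all others. Previously feasible solutions keep their values. For a newly feasible $X$, the follower takes all of his remaining original items and some added ones. Moving the latter into $X$ gives an originally feasible solution that is no worse. The function $c$ is unchanged.

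We write $\mathcal E=\mathcal E_f$, $n=|\mathcal E|\ge1$, and $(x)_+=\max\{x,0\}$. A set $X\subseteq\mathcal E_l$ is now feasible if and only if $|X|\le b$.

## 3 The Adversary's Problem under Interval Uncertainty

The value $f(X)$ can be computed in polynomial time [Hen25, Section 4.2]. In this section, we derive a formula that also shows how it depends on $X$.

Fix a feasible $X$ and consider the pessimistic setting. A set $Y\subseteq\mathcal E\setminus X$ of size $b-|X|$ is optimal for the follower in some scenario if and only if

$$d^-(e)\le d^+(e')\qquad\text{for all } e\in Y,\ e'\in\mathcal E\setminus(X\cup Y).\tag{1}$$

Necessity is clear. For sufficiency, take the scenario that equals $d^-$ on $Y$ and $d^+$ elsewhere. Hence $f(X)$ is the maximum of $c(X\cup Y)$ subject to (1).

In the optimistic setting, the same argument applies if (1) compares the pairs $(d^-(e),c(e))$ and $(d^+(e'),c(e'))$ lexicographically. Replacing every endpoint by the rank of its pair therefore reduces this setting to the pessimistic one. If no left endpoint equals a right endpoint, the two settings coincide. Moreover, only endpoints of intervals are needed as scenarios, so a discrete uncorrelated uncertainty set is equivalent to its convex hull, as shown in [Hen25, Section 4.3]. It thus suffices to work with (1).

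Let $T$ be a finite set of *thresholds* containing all left endpoints. For $t\in T$, partition $\mathcal E$ into

$$\mathcal E_t^-=\{e: d^+(e)<t\},\qquad \mathcal E_t^0=\{e: d^-(e)\le t\le d^+(e)\},\qquad \mathcal E_t^+=\{e: d^-(e)>t\}.$$

With $\max\emptyset=-\infty$, define

$$f_t(X)=\max\{c(Z): |Z|=b,\ X\cup\mathcal E_t^-\subseteq Z\subseteq X\cup\mathcal E_t^-\cup\mathcal E_t^0\}.$$

For $\lambda\in\mathbb Q$, let

$$\Phi_t(X,\lambda)=\lambda b+\sum_{e\in X\cup\mathcal E_t^-}(c(e)-\lambda)+\sum_{e\in\mathcal E_t^0\setminus X}(c(e)-\lambda)_+ .$$

Finally, let $Z_t^{>}(X,\lambda)=X\cup\mathcal E_t^-\cup\{e\in\mathcal E_t^0: c(e)>\lambda\}$, and define $Z_t^{\ge}(X,\lambda)$ analogously.

**Lemma 1.** *For every feasible $X$, we have $f(X)=\max_{t\in T}f_t(X)$. For all $t$ and $\lambda$, we have $f_t(X)\le\Phi_t(X,\lambda)$, with equality if*

$$|Z_t^{>}(X,\lambda)|\le b\le|Z_t^{\ge}(X,\lambda)|.\tag{2}$$

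*Moreover,*

$$\Phi_t(X,\lambda)=\Phi_t(\emptyset,\lambda)+\sum_{e\in X\cap\mathcal E_t^+}(c(e)-\lambda)_+-\sum_{e\in X\setminus\mathcal E_t^-}(\lambda-c(e))_+ .\tag{3}$$

*Proof.* If $Z$ is admissible in the definition of $f_t(X)$, then $Y=Z\setminus X$ satisfies (1), because $d^-(e)\le t\le d^+(e')$. Conversely, if $Y$ satisfies (1), then $X\cup Y$ is admissible for $t=\max_{e\in Y}d^-(e)$, or for $t=\min T$ if $Y=\emptyset$. This proves the first claim.

Every admissible $Z$ satisfies $c(Z)=\lambda b+\sum_{e\in Z}(c(e)-\lambda)\le\Phi_t(X,\lambda)$. Under (2), there is a set of size $b$ between $Z_t^>(X,\lambda)$ and $Z_t^\ge(X,\lambda)$. This set is admissible and attains equality.

Adding an item $e$ to $X$ changes $\Phi_t$ by $0$ if $e\in\mathcal E_t^-$, by $-(\lambda-c(e))_+$ if $e\in\mathcal E_t^0$, and by $c(e)-\lambda$ if $e\in\mathcal E_t^+$. This gives (3). ∎

## 4 The Leader's Problem under Interval Uncertainty

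By (3), the leader prefers items with a small left endpoint and a large right endpoint. In Section 4.1, we resolve the conflict between these two preferences for six cost values. In Section 4.2, we show that a seventh value makes it NP-hard to do so.

### 4.1 The Special Case of Six Cost Values

We will see that the items with the two lowest and the two highest costs can be chosen greedily, after a polynomial amount of enumeration. The following lemma handles the two remaining cost classes.

**Lemma 2.** *Let $A,A'\subseteq\mathcal E$ be disjoint and let $k,k'\in\mathbb N_0$. Consider a list of constraints, each of which is a plus constraint or a minus constraint, that is,*

$$a\,|X\cap\mathcal E_t^+|+a'\,|X'\cap\mathcal E_t^+|\le\rho\qquad\text{or}\qquad a\,|X\cap\mathcal E_t^-|+a'\,|X'\cap\mathcal E_t^-|\le\rho .$$

*Here $t\in T$ and the rationals $a,a'\ge0$ and $\rho$ may depend on the constraint. In polynomial time, one can find a $k$-set $X\subseteq A$ and a $k'$-set $X'\subseteq A'$ satisfying all constraints, or decide that there are none.*

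*Proof.* Write $W\preceq^+W'$ if $|W\cap\mathcal E_t^+|\le|W'\cap\mathcal E_t^+|$ for all $t\in T$, and define $\preceq^-$ analogously.

For fixed $X'$, the plus constraints impose upper bounds on the intersections of $X$ with a chain of sets. The $k$-subsets of $A$ satisfying them, if there are any, are therefore the bases of a laminar matroid. When the greedy algorithm scans a matroid in a given order, its basis has a largest possible intersection with every initial segment of that order [Gal68]. Scanning by nonincreasing $d^+$ thus yields a $\preceq^-$-least such $k$-set, or shows that none exists. Symmetrically, for fixed $X$, we can find a $\preceq^+$-least $k'$-subset of $A'$ satisfying the minus constraints. We alternate between these two steps.

> **Algorithm 1.** Let $X'_0$ consist of $k'$ items of $A'$ with smallest $d^-$. For $i=0,1,\dots$:
>
> 1. Let $X_i\subseteq A$ be a $\preceq^-$-least $k$-set such that $(X_i,X'_i)$ satisfies the plus constraints.
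> 2. Let $X'_{i+1}\subseteq A'$ be a $\preceq^+$-least $k'$-set such that $(X_i,X'_{i+1})$ satisfies the minus constraints.
> 3. If $X'_{i+1}\preceq^+X'_i$, return $(X_i,X'_{i+1})$.
>
> If one of the required sets does not exist, report infeasibility.

Since the coefficients are nonnegative, a returned pair satisfies all constraints.

Suppose that $(X_*,X'_*)$ is a solution and that $X'_i\preceq^+X'_*$, which holds for $i=0$. Then $X_*$ is a candidate in Step 1, so $X_i$ exists and $X_i\preceq^-X_*$. Hence $X'_*$ is a candidate in Step 2, so $X'_{i+1}$ exists and $X'_{i+1}\preceq^+X'_*$. Thus infeasibility is never reported wrongly.

For termination, note that $X'_0\preceq^+X'_1$. The same candidate argument shows that $X'_i\preceq^+X'_{i+1}$ implies $X_i\preceq^-X_{i+1}$ and then $X'_{i+1}\preceq^+X'_{i+2}$, as long as these sets are computed. Consequently, $\sum_{t\in T}|X'_i\cap\mathcal E_t^+|$ increases in every round that does not terminate. There are at most $n|T|+1$ rounds. ∎

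**Theorem 3.** *The Robust Bilevel Selection Problem with interval or discrete uncorrelated uncertainty can be solved in polynomial time if $c$ takes at most six different values on $\mathcal E_l\cup\mathcal E_f$.*

*Proof.* Let the values of $c$ be among $\gamma_1<\dots<\gamma_6$, and let $T$ be the set of left endpoints. A set of $b$ items has one of $O(n^5)$ possible costs. It therefore suffices to find, for a given bound $B$, a feasible $X$ with $f(X)\le B$ if one exists.

*Step 1: Labeling the thresholds.* A *labeling* is a nondecreasing map $\ell\colon T\to\{0,\dots,7\}$. There are $O(n^7)$ labelings. Each of them imposes one condition for every $t\in T$:

$$\begin{aligned}|X\cup\mathcal E_t^-\cup\mathcal E_t^0|&\le b-1&&\text{if }\ell(t)=0,\\ \Phi_t(X,\gamma_{\ell(t)})&\le B&&\text{if }1\le\ell(t)\le6,\\ |X\cup\mathcal E_t^-|&\ge b+1&&\text{if }\ell(t)=7.\end{aligned}\tag{4}$$

We claim that a feasible $X$ has $f(X)\le B$ if and only if it satisfies (4) for some labeling. Sufficiency follows from Lemma 1, since the conditions for labels $0$ and $7$ imply $f_t(X)=-\infty$.

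Conversely, let $f(X)\le B$. Put $\ell(t)=0$ if the first condition in (4) holds. Otherwise, let $\ell(t)$ be the least $k\in\{1,\dots,6\}$ with $|Z_t^>(X,\gamma_k)|\le b$, or $7$ if there is none. This map is nondecreasing, because the sets $X\cup\mathcal E_t^-\cup\mathcal E_t^0$ and

$$Z_t^>(X,\lambda)=X\cup\{e:d^+(e)<t\}\cup\{e:d^-(e)\le t,\ c(e)>\lambda\}$$

grow with $t$. The condition for label $7$ holds since $Z_t^>(X,\gamma_6)=X\cup\mathcal E_t^-$.

Now let $\ell(t)=k\in\{1,\dots,6\}$. The set $Z_t^\ge(X,\gamma_k)$ equals $X\cup\mathcal E_t^-\cup\mathcal E_t^0$ if $k=1$, and $Z_t^>(X,\gamma_{k-1})$ otherwise. In both cases, it has at least $b$ items. So (2) holds and $\Phi_t(X,\gamma_k)=f_t(X)\le B$. This proves the claim. We enumerate all labelings and fix one from now on.

*Step 2: Removing redundant conditions.* The expression

$$\Phi_t(X,\gamma_1)=\gamma_1b+\sum_{e\in X\cup\mathcal E_t^-\cup\mathcal E_t^0}(c(e)-\gamma_1)$$

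is nondecreasing in $t$, and

$$\Phi_t(X,\gamma_6)=\gamma_6b-\sum_{e\in X\cup\mathcal E_t^-}(\gamma_6-c(e))$$

is nonincreasing in $t$. The two cardinalities in (4) are nondecreasing in $t$. For each of the labels $0$ and $1$, we therefore keep only the condition at the largest threshold with that label. For each of the labels $6$ and $7$, we keep only the condition at the smallest one.

Let $X_k$ be the set of items of cost $\gamma_k$ in $X$, and put $P_k(t)=|X_k\cap\mathcal E_t^+|$ and $Q_k(t)=|X_k\setminus\mathcal E_t^-|$. Every remaining condition has the form

$$\sum_{k>\ell(t)}a_{kt}P_k(t)-\sum_{k<\ell(t)}a_{kt}Q_k(t)\le\rho_t,\tag{5}$$

where $a_{kt}>0$ and $\rho_t$ do not depend on $X$. For labels $1,\dots,6$, this follows from (3), with $a_{kt}=|\gamma_k-\gamma_{\ell(t)}|$. For labels $0$ and $7$, it holds with $a_{kt}=1$.

*Step 3: The four outer classes.* Let $k\in\{1,2\}$. Then $P_k(t)$ occurs in (5) only if $\ell(t)\le1$, and hence for at most two thresholds. The corresponding nested sets $\mathcal E_t^+$ split the leader's items of cost $\gamma_k$ into at most three groups. In each group, replace the selected items by equally many items with largest $d^+$. This preserves $|X|$ and the relevant values $P_k(t)$, and it decreases no $Q_k(t)$. So (5) is preserved.

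Symmetrically, for $k\in\{5,6\}$, the value $Q_k(t)$ occurs only if $\ell(t)\ge6$. The corresponding sets $\mathcal E_t^-$ define at most three groups, in each of which we may select items with smallest $d^-$. Altogether, $X_1,X_2,X_5,X_6$ are determined by at most twelve cardinalities. We enumerate these, together with $|X_3|$ and $|X_4|$, subject to $|X|\le b$.

*Step 4: The two inner classes.* If $\ell(t)\le3$, the only unknowns in (5) are $P_3(t)$ and $P_4(t)$, so (5) is a plus constraint. If $\ell(t)\ge4$, the only unknowns are $Q_k(t)=|X_k|-|X_k\cap\mathcal E_t^-|$ for $k\in\{3,4\}$, so (5) is a minus constraint. Lemma 2 thus finds $X_3$ and $X_4$ if they exist. In total, it is applied $O(n^{5+7+14})$ times. ∎

### 4.2 The General Case

With a seventh cost value, three inner classes remain after Step 3. We now show that they can encode satisfiability. The reduction passes through an orientation problem (Section 4.2.1) and a selection problem with two chains of constraints (Section 4.2.2). The latter is turned into an instance with interval uncertainty in Section 4.2.3.

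#### 4.2.1 An Orientation Problem

Let $G=(U\cup V,A)$ be a bipartite graph with edge weights $w\colon A\to\{1,2,3\}$, and put $\bar w=4-w$. We call $G$ *balanced* if there are positive vertex potentials $\pi$ and a number $\mu>0$ such that the following hold.

- **(B1)** Edges sharing a vertex have different weights, and every edge has an endpoint of degree at most $2$.
- **(B2)** The function $\pi$ is injective on $U$ and injective on $V$.
- **(B3)** For every edge $a=uv$ with $u\in U$ and $v\in V$, the number $w(a)\pi(u)-\bar w(a)\pi(v)$ equals $\mu$ if $w(a)=1$, and $0$ otherwise.

In an orientation of $G$, an edge $a$ contributes $w(a)$ to its head if the head lies in $U$, and $\bar w(a)$ if the head lies in $V$. Given demands $\delta\colon U\cup V\to\{0,1,3\}$, an orientation is *feasible* if every vertex receives at least its demand.

**Lemma 4.** *Given a balanced graph with its potentials and demands, it is NP-hard to decide whether a feasible orientation exists.*

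*Proof.* Take a formula in conjunctive normal form. Replace each literal by a new variable representing it. For every original variable $x$, append a clause saying that the representatives of $x$ and $\neg x$ are not both true. This preserves satisfiability. We obtain variables $z_1,\dots,z_r$ and clauses $C_1,\dots,C_s$ such that each $z_i$ occurs negated in exactly one clause $C_{\nu(i)}$, and all its positive occurrences are in earlier clauses.

*The graph.* Let $h\ge3$ be minimal with $N:=3^h\ge s$. For $1\le i\le r$ and $1\le j\le s$, put

$$x_{ij}=rN+(i-1)N+(j-1).$$

These numbers are distinct and lie in $[rN,2rN)$. We use vertices $u_k^{ij}\in U$ and $v_k^{ij}\in V$ with $0\le k\le h+1$, both of potential $3^kx_{ij}$. Different values of $k$ give disjoint ranges of potentials, so (B2) holds. All edges will be of the following types.

| Edge | $w$ | $w\pi(u)-\bar w\pi(v)$ |
|---|---|---|
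| $u_k^{ij}\,v_k^{ij}$ | $2$ | $2\cdot3^kx_{ij}-2\cdot3^kx_{ij}=0$ |
| $u_k^{ij}\,v_{k+1}^{ij}$ | $3$ | $3\cdot3^kx_{ij}-3^{k+1}x_{ij}=0$ |
| $u_1^{i+1,j}\,v_0^{ij}$ | $1$ | $3(x_{ij}+N)-3x_{ij}=3N$ |
| $u_{h+1}^{i,j+1}\,v_h^{ij}$ | $1$ | $3^{h+1}(x_{ij}+1)-3\cdot3^hx_{ij}=3N$ |

Thus (B3) holds with $\mu=3N$, and no vertex meets two edges of the same weight. The graph $G$ is the union of the following paths.

- The *clause path* of $C_j$ visits $u_1^{ij},v_1^{ij},u_0^{ij},v_0^{ij}$ successively for $i=1,\dots,r$.
- The *variable path* of $z_i$ visits $u_{h+1}^{ij},v_{h+1}^{ij},u_h^{ij},v_h^{ij}$ successively for $j=1,\dots,\nu(i)$.
- If $z_i$ occurs in $C_j$, the *connector* $u_1^{ij},v_2^{ij},u_2^{ij},\dots,u_{h-1}^{ij},v_h^{ij}$ joins the two paths. It is *positive* or *negative* according to the occurrence.

The graph has polynomial size. Only ends of connectors can have degree $3$. No two of them are adjacent, since $h\ge3$. Hence (B1) holds.

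The negative connector of $z_i$ ends in the last vertex of the variable path. A positive connector ends in an inner vertex $v_h^{ij}$ of that path, which we call a *fork*. Forks get demand $3$, the first vertex of each variable path gets demand $0$, and all other vertices get demand $1$.

At a fork, the edge to its successor can contribute $3$, the edge to its predecessor $2$, and the connector edge $1$. A fork is therefore satisfied exactly if it receives the edge from its successor or both other edges. A vertex of demand $1$ is satisfied by any incoming edge.

*From assignments to orientations.* Take a satisfying assignment. Orient the connectors of true literals towards the clause paths, and all other connectors towards the variable paths. This satisfies their inner vertices.

If $z_i$ is true, orient its path backwards. The last vertex then receives the negative connector, and every other vertex receives the edge from its successor. If $z_i$ is false, orient its path forwards. Every vertex except the first then receives the edge from its predecessor, and every fork also receives its connector. Finally, orient each clause path away from one vertex at which the connector of a true literal ends. All demands are met.

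*From orientations to assignments.* Take a feasible orientation. Call a connector *active* if its edge at the clause path points towards that path. Since each inner vertex needs an incoming edge, all edges of an active connector point in this direction. Every clause has an active connector, because its path has fewer edges than vertices.

Set $z_i$ to false exactly if its negative connector is active. In that case, the last vertex of the variable path must receive the edge from its predecessor. Going backwards along the path, each vertex other than the first has lost the edge to its successor and must receive all its remaining edges. In particular, no positive connector of $z_i$ is active. Hence every active connector belongs to a true literal, and all clauses are satisfied. ∎

#### 4.2.2 Two Chains of Constraints

An instance of the *Two-Chain Problem* consists of a nonempty set $S$ with weights $w\colon S\to\{1,2,3\}$, two chains $L_1\supseteq\dots\supseteq L_p$ and $R_1\supseteq\dots\supseteq R_q$ of subsets of $S$ with $p,q\ge1$, and integers $\alpha_i,\beta_j,\kappa$. With $\bar w=4-w$, the question is whether some $X\subseteq S$ satisfies

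$$w(X\cap L_i)\le\alpha_i\ \ \forall i,\qquad|\{e\in X:w(e)=1\}|\ge\kappa,\qquad\bar w(X\cap R_j)\ge\beta_j\ \ \forall j.\tag{6}$$

We may assume that all right-hand sides have absolute value at most $3|S|+1$.

**Lemma 5.** *The Two-Chain Problem is NP-hard.*

*Proof.* We reduce from the problem of Lemma 4. For every edge $a$, create two items $a^U$ and $a^V$ of weight $w(a)$. They stand for orienting $a$ towards $U$ and towards $V$, respectively.

For a vertex $z$, let $A(z)$ be its set of incident edges. Let $S_z$ contain both items of every edge whose endpoint on the side of $z$ has potential at least $\pi(z)$. Put $S'_z=S_z\setminus\{a^U:a\in A(z)\}$. By (B2), the sets $S_u,S'_u$ with $u\in U$ form a chain, and so do the sets $S_v,S'_v$ with $v\in V$.

Let $\kappa$ be the number of edges of weight $1$. For all $u\in U$ and $v\in V$, impose

$$w(X\cap S_u)\le\tfrac12w(S_u),\qquad\bar w(X\cap S_v)\ge\tfrac12\bar w(S_v),\tag{7}$$

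$$w(X\cap S'_u)\le\tfrac12w(S_u)-\delta(u),\qquad\bar w(X\cap S'_v)\ge\tfrac12\bar w(S_v)-\bar w(A(v))+\delta(v).\tag{8}$$

Suppose first that $X$ contains exactly one item of each edge, so that it describes an orientation. Then (7) and the constraint involving $\kappa$ hold with equality. If $\operatorname{in}(z)$ denotes the amount that $z$ receives, the left-hand sides in (8) equal

$$\tfrac12w(S_u)-\operatorname{in}(u)\qquad\text{and}\qquad\tfrac12\bar w(S_v)-\bar w(A(v))+\operatorname{in}(v).$$

Thus (8) holds if and only if the orientation is feasible.

It remains to show that every solution $X$ contains exactly one item of each edge. Put $y_a=|X\cap\{a^U,a^V\}|-1\in\{-1,0,1\}$ and

$$\sigma(u)=\sum_{a\in A(u)}w(a)y_a,\qquad\sigma(v)=\sum_{a\in A(v)}\bar w(a)y_a .$$

List $U$ as $u_1,u_2,\dots$ by increasing potential, and set $\pi(u_0)=0$. The first part of (7) says that $\sum_{j\ge i}\sigma(u_j)\le0$ for all $i$. Therefore

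$$\Pi_U:=\sum_{u\in U}\pi(u)\sigma(u)=\sum_{i\ge1}\bigl(\pi(u_i)-\pi(u_{i-1})\bigr)\sum_{j\ge i}\sigma(u_j)\le0,$$

with equality only if $\sigma$ vanishes on $U$. Likewise, $\Pi_V:=\sum_{v\in V}\pi(v)\sigma(v)\ge0$, with equality only if $\sigma$ vanishes on $V$. On the other hand, (B3) and the constraint involving $\kappa$ give

$$\Pi_U-\Pi_V=\mu\sum_{a:\,w(a)=1}y_a\ge0 .$$

Hence $\Pi_U=\Pi_V=0$, and $\sigma$ vanishes everywhere.

At a vertex $z$ of degree at most $2$, the equation $\sigma(z)=0$ has at most two variables, with distinct positive coefficients. Its only solution with values in $\{-1,0,1\}$ is zero. By (B1), every edge meets such a vertex, so $y_a=0$ for all $a$. ∎

#### 4.2.3 NP-Hardness

We now let each constraint in (6) correspond to one threshold. Items available only to the follower will fix the multiplier $\lambda$ at each threshold and produce the right-hand sides.

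**Theorem 6.** *The Robust Bilevel Selection Problem with interval uncertainty is strongly NP-hard, even if $c$ takes values in $\{0,1,\dots,6\}$ only.*

*Proof.* Take an instance of the Two-Chain Problem. Let $m=p+q+1$ and $T=\{1,\dots,m\}$, and set

$$\lambda_t=1\ \text{ for }t\le p,\qquad\lambda_{p+1}=3,\qquad\lambda_t=5\ \text{ for }t\ge p+2 .$$

All left endpoints will lie in $T$, and all right endpoints in $\mathbb Z+\frac12$. In particular, the optimistic and the pessimistic setting coincide.

*The leader's items.* Let $\mathcal E_l=S$. For $e\in S$, define

$$c(e)=w(e)+1,\qquad d^-(e)=1+|\{i:e\in L_i\}|,\qquad d^+(e)=p+\tfrac32+|\{j:e\in R_j\}| .$$

Then $S\cap\mathcal E_i^+=L_i$ for $i\le p$, $S\subseteq\mathcal E_{p+1}^0$, and $S\setminus\mathcal E_{p+1+j}^-=R_j$ for $1\le j\le q$. Whatever further items we add, (3) gives

$$\Psi_t(X):=\Phi_t(X,\lambda_t)-\Phi_t(\emptyset,\lambda_t)=\begin{cases}w(X\cap L_t)&\text{if }t\le p,\\ -|\{e\in X:w(e)=1\}|&\text{if }t=p+1,\\ -\bar w(X\cap R_{t-p-1})&\text{if }t\ge p+2.\end{cases}$$

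So (6) is equivalent to $\Psi_t(X)\le\rho_t$ for all $t$, where $\rho=(\alpha_1,\dots,\alpha_p,-\kappa,-\beta_1,\dots,-\beta_q)$.

*Producing the right-hand sides.* Write $\Phi_t(\emptyset,\lambda_t)=\lambda_tb+\sum_{e\in\mathcal E}g_t(e)$. Here the *contribution* $g_t(e)$ is $c(e)-\lambda_t$ on $\mathcal E_t^-$, $(c(e)-\lambda_t)_+$ on $\mathcal E_t^0$, and $0$ on $\mathcal E_t^+$. For $t\ge2$, we use two kinds of follower's items.

- A *raising item for $t$* has cost $\lambda_t+1$ and interval $[t,m+\frac12]$. It contributes $(\lambda_t+1-\lambda_{t'})_+$ at every $t'\ge t$, and in particular $1$ at $t$.
- A *lowering item for $t$* has cost $0$ and interval $[1,t-\frac12]$. It contributes $-\lambda_{t'}$ at every $t'\ge t$.

Neither kind contributes at thresholds smaller than $t$.

Let $K=g_1(S)+\rho_1$ and $\tau_t=K-\rho_t-g_t(S)$. Then $\tau_1=0$ and $|\tau_t|=O(|S|)$. We build a set $J$ of raising and lowering items with $g_t(J)=\tau_t$ for all $t$. Start with $J=\emptyset$ and process $t=2,\dots,m$ in order. If the current value $g_t(J)$ must change by the integer $\Delta_t$, this can be done with at most $|\Delta_t|+4$ items for $t$. Earlier thresholds are not affected.

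If $\lambda_t=\lambda_{t-1}$, all items already in $J$ contribute equally at $t-1$ and $t$. Hence $|\Delta_t|=|\tau_t-\tau_{t-1}|=O(|S|)$. There are only two other steps, and in each of them $|\Delta_t|\le|\tau_t|+5|J|$. The final set therefore has size $O(m|S|)$.

*Fixing the multipliers.* Let $M=|S|+|J|$ and $b=15M$. Add the following follower's items:

- $10M$ lowering items for $p+1$ and $2M$ lowering items for $p+2$;
- $b$ *buffer items* of each of the costs $1$, $3$, and $5$, with intervals $[1,m+\frac12]$, $[p+1,m+\frac12]$, and $[p+2,m+\frac12]$, respectively.

This completes the instance. It has polynomial size, all numbers are polynomially bounded, and all costs lie in $\{0,\dots,6\}$.

A buffer item never lies in $\mathcal E_t^-$, and it lies in $\mathcal E_t^0$ exactly if its cost is at most $\lambda_t$. It therefore contributes $0$ at every threshold. For $\lambda_t=1,3,5$, the term $\lambda_tb$ and the contributions of the $12M$ new lowering items add up to $15M$, $45M-30M$, and $75M-60M$, respectively. Consequently,

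$$\Phi_t(\emptyset,\lambda_t)=15M+K-\rho_t\qquad\text{for all }t\in T .$$

Every $X\subseteq S$ is feasible. The set $Z_t^>(X,\lambda_t)$ contains no buffer item and thus has at most $13M\le b$ items. The set $Z_t^\ge(X,\lambda_t)$ contains the $b$ buffer items of cost $\lambda_t$. So (2) holds for all $t$ and $X$, and Lemma 1 yields

$$f(X)=15M+K+\max_{t\in T}\bigl(\Psi_t(X)-\rho_t\bigr).$$

Hence $f(X)\le15M+K$ if and only if $X$ satisfies (6). The theorem follows from Lemma 5. ∎

The objective values in this construction are integers between $0$ and $6n$. Together with the equivalence of uncertainty sets recalled in Section 3, this gives:

**Corollary 7.** *Theorem 6 also holds for discrete uncorrelated uncertainty with two possible follower's costs per item. Unless P = NP, neither this problem nor the problem with interval uncertainty has a fully polynomial-time approximation scheme for nonnegative costs.*

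## 5 The Leader's Problem under Discrete Uncertainty

We now turn to the two algorithms of [Hen25] mentioned in the introduction: the 2-approximation (Section 5.1) and the algorithm for few scenarios (Section 5.2). As in that article, we specify a scenario by a strict greedy order for the follower. Items that are not listed come last, in any order.

### 5.1 Approximation Algorithms

In this section, $c$ is nonnegative. In the *maximization version*, the leader maximizes $c(X\cup Y)$, the adversary minimizes it, and $f(X)$ again denotes the leader's worst-case value.

A vertex set in a hypergraph is *independent* if it contains no hyperedge. We use the following theorem of Dinur, Guruswami, Khot, and Regev [Din+05, Section 4]. For every $\eta>0$, there is a $k$ for which the following is NP-hard: given a $k$-uniform hypergraph with nonnegative rational vertex weights of sum $1$, distinguish whether the maximum weight $\alpha$ of an independent set satisfies $\alpha\ge1-\eta$ or $\alpha\le\eta$.

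The next proof adapts the vertex cover reduction of [Hen25, Section 5.2.1] to these instances.

**Theorem 8.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the Robust Bilevel Selection Problem with discrete uncertainty and nonnegative $c$ within a factor of $2-\varepsilon$. The same holds for the maximization version.*

*Proof.* Given such a hypergraph with vertex set $W$, let $\mathcal E_l=W$, with the vertex weights as costs, and let $b=|W|+1$. The follower additionally has $b$ *fillers* of cost $0$, an item $e_1$ of cost $1$, and an item $e_2$ of cost $2$.

One scenario starts with $e_1$, followed by all fillers. It gives the value $1+c(X)\le2$ for every $X\subseteq W$.

Let $j=k$ for minimization and $j=1$ for maximization. For every hyperedge $H$, add a scenario that lists $W\setminus H$, then $j$ fillers, then $e_2$, and then the remaining fillers. In this scenario, the follower completes $W\setminus H$ and takes the next $k+1-|X\cap H|$ items. If $|X\cap H|\le k-j$, these include $e_2$, and the value is at least $2$. Otherwise they are all fillers, and the value is at most $1$.

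For minimization, we obtain $f(X)=1+c(X)$ if $X$ meets every hyperedge, and $f(X)\ge2$ otherwise. The optimal value is thus $2-\alpha$. For maximization, we obtain $f(X)=1+c(X)$ if $X$ is independent, and $f(X)\le1$ otherwise. The optimal value is thus $1+\alpha$.

In both versions, it is therefore NP-hard to distinguish optimal values of at most $1+\eta$ from those of at least $2-\eta$. It remains to choose $\eta$ with $(2-\eta)/(1+\eta)>2-\varepsilon$. ∎

For minimization, the matching upper bound is given in [Hen25, Section 5.2.2]. For maximization, two candidate solutions suffice.

**Theorem 9.** *For nonnegative $c$, the maximization version has a polynomial-time 2-approximation for every type of uncertainty set for which the adversary's problem is solvable in polynomial time.*

*Proof.* Let $X'$ consist of $\min\{b,|\mathcal E_l|\}$ leader's items of largest value, and return the better of $X'$ and $\emptyset$. If $X^*$ is optimal, then $f(X')\ge c(X')\ge c(X^*)$.

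Consider a worst-case scenario for $\emptyset$, and let $Y_0$ consist of the first $b$ items in its greedy order. Since $|Y_0\setminus X^*|\ge b-|X^*|$, the follower's response to $X^*$ in this scenario is contained in $Y_0$. Hence

$$f(X^*)\le c(X^*)+c(Y_0)\le f(X')+f(\emptyset),$$

and one of the two candidates has value at least $f(X^*)/2$. ∎

### 5.2 Exact Algorithms

The algorithm of [Hen25, Section 5.2.3] runs in polynomial time for fixed $|\mathcal U|$, with an exponent depending on $|\mathcal U|$. Some such dependence is unavoidable unless FPT = W[1].

**Theorem 10.** *The Robust Bilevel Selection Problem with discrete uncertainty is NP-hard and W[1]-hard in the parameter $|\mathcal U|$, even if $c$ takes values in $\{0,1,2\}$ only.*

*Proof.* In the Multicolored Clique Problem, the vertex set $\{1,\dots,r\}$ of a graph is partitioned into $V_1,\dots,V_k$, and one asks for a clique with one vertex from each class. This problem is NP-hard and W[1]-hard in $k$ [Cyg+15, Chapter 13].

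We use a standard encoding by a Sidon set. Let $s(v)=v+2rv^2$. Then $s(u)+s(v)$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. Let $\mathcal E_l$ consist of disjoint groups $G_1,\dots,G_k$, each with $s(r)$ items of cost $1$, and let $b=|\mathcal E_l|+1$. A multicolored clique exists if and only if some $X\subseteq\mathcal E_l$ meets the requirements

$$\begin{aligned}|X\cap G_i|&\in\{s(v):v\in V_i\}&&\text{for all }i,\\ |X\cap(G_i\cup G_j)|&\in\{s(u)+s(v):u\in V_i\text{ and }v\in V_j\text{ are adjacent}\}&&\text{for all }i<j.\end{aligned}$$

We enforce each requirement $|X\cap S|\in D$ by one scenario. Put $\chi(0)=0$. For $y=1,\dots,|S|+1$, let $\chi(y)=0$ if $|S|+1-y\in D$, and $\chi(y)=1$ otherwise. Create $|S|+1$ new follower's items, the $y$-th of which has cost $1+\chi(y)-\chi(y-1)\in\{0,1,2\}$. The scenario lists $\mathcal E_l\setminus S$ and then these items in order.

In this scenario, the overall selection consists of $\mathcal E_l\setminus S$, the set $X\cap S$, and the first $y=|S|+1-|X\cap S|$ new items. Its cost is $b+\chi(y)$. Hence $f(X)\le b$ if and only if all requirements are met. The reduction takes polynomial time and uses $k+\binom k2$ scenarios. ∎

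**Remark 11.** With two cost values, the problem is easy for every uncertainty set. In a fixed scenario, adding an item to $X$ either leaves the overall selection unchanged or substitutes this item for one other item. So removing an expensive item from $X$ never hurts, and neither does adding a cheap one. It is optimal to select as many cheap items as possible and nothing else.

## 6 Conclusion

We have proved that interval uncertainty makes the Robust Bilevel Selection Problem with overlapping item sets strongly NP-hard, as conjectured in [Hen25]. Unless P = NP, the hardness begins at exactly seven different leader's costs, whereas it begins at three for discrete uncertainty. For three to six cost values, interval uncertainty is thus the easier of the two models, in contrast to the general picture in [BHH21].

The lower bounds of Section 5 concern discrete uncertainty only. They show that the approximation factor 2 is optimal unless P = NP, and that the algorithm for few scenarios cannot be made fixed-parameter tractable unless FPT = W[1]. They do not determine how the exponent of the running time must grow with the number of scenarios.

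The exponent in Theorem 3 is large, and we have not tried to optimize it. It would be useful to know how much of the enumeration can be avoided. Moreover, the proof of Theorem 6 depends on items that only the follower can select. It leaves open whether the problem with interval uncertainty remains NP-hard when $\mathcal E_l=\mathcal E_f$.

## References

- **[BH22]** C. Buchheim, D. Henke. The robust bilevel continuous knapsack problem with uncertain coefficients in the follower's objective. *J. Global Optim.* 83 (2022).
- **[BHH21]** C. Buchheim, D. Henke, F. Hommelsheim. On the complexity of robust bilevel optimization with uncertain follower's objective. *Oper. Res. Lett.* 49 (2021).
- **[BLS23]** Y. Beck, I. Ljubić, M. Schmidt. A survey on bilevel optimization under uncertainty. *European J. Oper. Res.* 311 (2023).
- **[BS03]** D. Bertsimas, M. Sim. Robust discrete optimization and network flows. *Math. Program.* 98 (2003).
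- **[BSW14]** P. Bonsma, J. Schulz, A. Wiese. A constant-factor approximation algorithm for unsplittable flow on paths. *SIAM J. Comput.* 43 (2014).
- **[Cyg+15]** M. Cygan et al. *Parameterized Algorithms.* Springer, 2015.
- **[Din+05]** I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34 (2005). Section numbers refer to arXiv:cs/0304026.
- **[FS17]** L. Folwarczný, J. Sgall. General caching is hard: even with small pages. *Algorithmica* 79 (2017).
- **[Gal68]** D. Gale. Optimal assignments in an ordered set: an application of matroid theory. *J. Combin. Theory* 4 (1968).
- **[GHW26]** M. Goerigk, D. Henke, L. Wulf. The complexity landscape of two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465, 2026.
- **[Har21]** K. Hartmann. Unpublished Master's thesis, 2021, as cited in [Hen25].
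- **[HD05]** R. A. Hearn, E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoret. Comput. Sci.* 343 (2005).
- **[Hen25]** D. Henke. The robust bilevel selection problem. *Open J. Math. Optim.* 6 (2025), article 4. Section numbers refer to arXiv:2401.03951.
- **[HN94]** D. S. Hochbaum, J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM J. Comput.* 23 (1994).
- **[Woe03]** G. J. Woeginger. On the approximability of average completion time scheduling under precedence constraints. *Discrete Appl. Math.* 131 (2003).
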